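# Competing with Every Policy from Offline Preferences: Optimal Guarantees without a Coverage Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a policy learned from a fixed preference dataset can be guaranteed to perform when preferences need not be transitive. Gupta et al. (2025) showed that a restricted pessimistic Nash policy wins with probability at least $\frac12-2\sqrt{C\varepsilon}$ against a covered set of opponents, whose level $C$ is fixed in advance. We find the optimal constant in this guarantee, both for one level and for all levels at once. We then remove the covered set. A single regularized equilibrium competes with every policy, with an error given by an explicit functional of that policy's likelihood ratios, and we prove a corresponding lower bound for every distribution of these ratios. Against opponents with bounded single-policy concentrability, the minimax rate from $n$ comparisons is $n^{-1/3}$, where earlier guarantees give $n^{-1/4}$. With a bounded second moment it is $n^{-1/2}$, where they give $n^{-1/3}$. Our policy can be implemented using only samples from the data policy.

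## 1 Introduction

Language models are commonly aligned by fitting a model to human comparisons and optimizing a policy against it (Christiano et al., 2017). When the comparisons cannot be explained by a reward, the natural target is a Nash policy of the preference game (Dudík et al., 2015; Munos et al., 2024; Swamy et al., 2024). The fitted model is accurate only where there are data, and optimization tends to exploit its errors elsewhere (Gao et al., 2023).

Standard guarantees for offline games require *unilateral coverage*: the data must compare a Nash policy with every possible deviation (Cui & Du, 2022; Zhang et al., 2023; Ye et al., 2024). Two works avoid this requirement by competing only with well-covered opponents. Gupta et al. (2025) restrict the min player of a pessimistic game to a covered set. Huang et al. (2025a) use $\chi^2$ regularization, and their error scales with the opponent's divergence from the data policy at the *worst* prompt.

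An opponent, however, may be well covered on most prompts and poorly covered on a few. In this work we determine what can be guaranteed against such opponents. Our contributions are as follows.

1. **Sharp guarantees for covered sets.** Under the assumptions of Gupta et al., the optimal error is $\frac12\sqrt{C\varepsilon}$ for one level $C$, and $\sqrt{C\varepsilon}$ for all levels simultaneously (Theorem 3.2).

2. **A guarantee against every opponent.** Our main result, Theorem 3.4, bounds the error of one policy against every $\pi$ by a functional $\Phi_\eta(\pi)$. This improves the exponent of $n$ under every finite moment condition on the likelihood ratio. A variant also attains the unilateral-coverage rate (Theorem 3.6). A sampling algorithm attains the main bound, up to a constant, at a cost independent of the number of responses (Theorem 4.1).

3. **Matching lower bounds.** The resulting rates are minimax optimal. Moreover, no learner can gain a large factor over $\Phi_\eta$ on one poorly covered opponent without losing a comparable factor on another (Theorem 5.1). Plain $\chi^2$ regularization misses our bound by a polynomial factor for every choice of its coefficient (Proposition 5.3).

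## 2 Background

Prompts $x$ are drawn from a full-support distribution $\rho$ on $\mathcal X$, and a policy maps prompts to distributions over responses in $\mathcal Y$. Both sets are finite, and no bound depends on their sizes. A preference function $p:\mathcal X\times\mathcal Y^2\to[0,1]$ satisfies $p(x,y,y')=1-p(x,y',y)$. We write $p(\pi,\pi')$ for its mean when $x\sim\rho$, $y\sim\pi(\cdot|x)$ and $y'\sim\pi'(\cdot|x)$. The true preference is $p^\star$, and the regret of $\hat\pi$ against an opponent $\pi$ is
$$\mathrm{Reg}(\hat\pi,\pi)=\tfrac12-p^\star(\hat\pi,\pi).$$
We use $\mathbb E_\pi$ for expectation over $x\sim\rho$ and $y\sim\pi(\cdot|x)$, and $\mathbb E_{\pi,\pi'}$ when two responses are drawn. For functions of the prompt, $\|\cdot\|_2$ is the $L_2(\rho)$ norm.

**Estimating preferences.** The dataset contains $n$ independent comparisons. Each has two responses drawn independently from a sampling policy $\mu$ and a label drawn from $p^\star$. We call a preference function $\hat p$ *$\eta$-accurate*, for $\eta>0$, if $\mathbb E_{\mu,\mu}(\hat p-p^\star)^2\le\eta^2$. The following standard fact is proved in Appendix C.

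**Lemma 2.1.** *If $p^\star$ belongs to a finite class $\mathcal P_0$, then with probability at least $1-\delta$ the maximum likelihood estimate over $\mathcal P_0$ is $\eta$-accurate with $\eta=\sqrt{2\log(|\mathcal P_0|/\delta)/n}$.*

**The restricted pessimistic Nash policy.** Let $\Pi\ni\mu$ be a compact convex policy class. Let $\mathcal P\ni p^\star$ be an uncertainty set with
$$\mathbb E_{\mu,\mu}|p_1-p_2|\le\varepsilon\qquad\text{for all }p_1,p_2\in\mathcal P.\tag{1}$$
Following Gupta et al. (2025, Definition 3.1), a set $S\subseteq\Pi$ containing $\mu$ is *$C$-covered* if
$$\mathbb E_{\pi,\pi'}(p_1-p_2)^2\le C\,\mathbb E_{\mu,\mu}(p_1-p_2)^2\qquad\text{for all }\pi,\pi'\in S,\ p_1,p_2\in\mathcal P.$$
Their policy maximizes $\inf_{\pi'\in S}\inf_{p\in\mathcal P}p(\pi,\pi')$ over $\Pi$, where we omit KL terms as their proof does. Their Lemma 3.2 bounds its regret by $2\sqrt{C\varepsilon}$ against every $\pi\in S$. The basic example is $S=\{\pi\in\Pi:\pi/\mu\le\sqrt C\}$.

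**Regularization by $\chi^2$.** Let $\Pi_\mu$ be the set of all policies supported within the support of $\mu$. Put
$$w_\pi(x,y)=\frac{\pi(y|x)}{\mu(y|x)},\qquad C_\pi(x)=\mathbb E_{y\sim\pi(\cdot|x)}w_\pi(x,y)\ge1.$$
The mean $\mathbb E_\pi w_\pi$ is the single-policy concentrability used in reward-based alignment. For a positive function $\beta(x)$, let $\pi_\beta$ be the symmetric equilibrium over $\Pi_\mu$ of
$$\hat p(\pi,\pi')-\tfrac12\mathbb E[\beta C_\pi]+\tfrac12\mathbb E[\beta C_{\pi'}].\tag{2}$$
Huang et al. (2025a, Section 7) analyze self-play with a constant coefficient and an added KL term. Up to logarithms and optimization error, they obtain regret $O(T/\sqrt n)$ against opponents with $\max_xC_\pi(x)\le T$, for all $T$ at once.

## 3 Pessimism without a Coverage Threshold

We first settle the guarantee for covered sets and then turn to arbitrary opponents. Computation is discussed in §4.

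**A penalized min player.** Define the width of a comparison by
$$W(\pi,\pi')=\sup_{p_1,p_2\in\mathcal P}|p_1(\pi,\pi')-p_2(\pi,\pi')|.$$
We allow the min player to use any policy $\pi'$ at a price $\phi(\pi')$:
$$\hat\pi_\phi\in\arg\max_{\pi\in\Pi}\ \inf_{\pi'\in\Pi}\ \inf_{p\in\mathcal P}\ \{p(\pi,\pi')+\phi(\pi')\}.\tag{3}$$
The restricted policy is the case where $\phi$ is constant on $S$ and infinite elsewhere.

**Lemma 3.1.** *Let $\phi:\Pi\to[0,\infty]$ satisfy $W(\pi,\pi')\le\phi(\pi)+\phi(\pi')$ for all $\pi,\pi'\in\Pi$. Then $p(\hat\pi_\phi,\pi)\ge\frac12-\phi(\pi)$ for all $p\in\mathcal P$ and $\pi\in\Pi$.*

**Theorem 3.2 (Sharp guarantees for covered sets).** *Assume $p^\star\in\mathcal P$ and (1).*

*(a) The restricted pessimistic Nash policy of a $C$-covered set has regret at most $\frac12\sqrt{C\varepsilon}$ against that set.*

*(b) Fix any nested family of subsets of $\Pi$, each containing $\mu$. One policy, computed without knowing $C$ or $\varepsilon$, has regret at most $\sqrt{C\varepsilon}$ against every $C$-covered member of the family, for every $C$. Its regret against $\mu$ is at most zero. For the family $\{\pi\in\Pi:\pi/\mu\le\sqrt C\}$, $C\ge1$, its regret is also at most $C\varepsilon/2$.*

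*(c) No rule that selects a policy from $\mathcal P$, $\mu$ and the covered sets achieves a universal constant below $\frac12$ in (a), or below $1$ in the bound $\sqrt{C\varepsilon}$ of (b).*

Both results are proved in Appendix B. That appendix also shows that nesting is needed, since two different $1$-covered sets can be impossible to compete with together.

**The cost of a uniform threshold.** Consider an opponent that equals $\mu$ except on a fraction $q$ of prompts, where its likelihood ratio is $T$. A guarantee based on the worst prompt must either concede these prompts or pay for the ratio $T$ everywhere. This costs order $\min\{q,\eta T\}$. Yet a model error concentrated on these prompts has size at most $\eta/\sqrt q$ there. This suggests that they should cost only $\min\{q,\eta T\sqrt q\}$. The next definition expresses this for a general opponent.

**Definition 3.3 (Coverage of one opponent).** For any policy $\pi$, let
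$$\Phi_\eta(\pi)=\max_{h\ge0,\ \|h\|_2\le\eta}\mathbb E_\pi\min\{1,h(x)w_\pi(x,y)\},\qquad \|\pi\|=\big(\mathbb E\,C_\pi(x)^2\big)^{1/4}.$$
The minimum is read as $1$ wherever $\mu(y|x)=0$.

The function $h$ allocates the model's error among prompts. The quantity $\|\pi\|^4$ is one plus the $\chi^2$ divergence between a *pair* of responses from $\pi$ and a pair from $\mu$. Directly from the definition, for $c\ge1$,
$$\Pr_\pi(w_\pi>1/\eta)\le\Phi_\eta(\pi)\le\eta\|\pi\|^2,\qquad \Phi_{c\eta}(\pi)\le c\,\Phi_\eta(\pi).\tag{4}$$

**The pair-coverage Nash policy.** We now charge both players for pair coverage. This keeps the game symmetric and removes the minimization over $\mathcal P$:
$$\hat\pi\in\arg\max_{\pi\in\Pi_\mu}\min_{\pi'\in\Pi_\mu}\Big\{\hat p(\pi,\pi')-\tfrac\eta2\|\pi\|^2+\tfrac\eta2\|\pi'\|^2\Big\}.\tag{5}$$
Let $\pi^\star$ be any Nash policy of $p^\star$ over $\Pi_\mu$. The learner knows nothing about its coverage.

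**Theorem 3.4 (Preference guarantee against every policy).** *If $\hat p$ is $\eta$-accurate, the policy in (5) satisfies, simultaneously for all policies $\pi$,*
$$p^\star(\hat\pi,\pi)\ \ge\ \frac12-\min\Big\{\Phi_\eta(\pi)+\eta,\ \ \eta\|\pi\|^2,\ \ 4\eta\|\pi\|\,\|\pi^\star\|\Big\}.$$

Under (1), every $\hat p\in\mathcal P$ is $\sqrt\varepsilon$-accurate. For $\pi/\mu\le\sqrt C$, the second term is then at most $\sqrt{C\varepsilon}$, and the third is at most $4C^{1/4}\sqrt\varepsilon\,\|\pi^\star\|$. Thus the exponent of $C$ is halved when the true equilibrium is well covered. The first term remains useful when no uniform coverage bound holds.

**Corollary 3.5.** *Under the assumption of Theorem 3.4, for every $\alpha\in(0,2]$ and every $\pi$ with $\mathbb E_\pi w_\pi^\alpha\le D$,*
$$\mathrm{Reg}(\hat\pi,\pi)\le2\,(D\eta^\alpha)^{2/(2+\alpha)}.$$

The proofs are in Appendix C. For comparison, the best earlier bound at likelihood ratio $B$ has order $B\eta$. It follows from Huang et al. (2025a), or from the proof of Gupta et al. (2025) with squared error in place of (1). Truncating an opponent at $B$ adds $D/B^\alpha$, and optimizing $B$ gives $(D\eta^\alpha)^{1/(1+\alpha)}$. With $\eta$ from Lemma 2.1, the rates compare as follows.

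| Bounded quantity | Earlier bounds with truncation | Theorem 3.4 |
|---|---|---|
| $\mathbb E_\pi w_\pi$ | $n^{-1/4}$ | $n^{-1/3}$ |
| $\mathbb E_\pi w_\pi^2$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $\mathbb E_\pi w_\pi^\alpha$, $0<\alpha<\infty$ | $n^{-\alpha/(2+2\alpha)}$ | $n^{-\min\{\alpha/(2+\alpha),\,1/2\}}$ |

**Recovering unilateral guarantees.** Restricted guarantees apply to narrow data, while unilateral guarantees can be stronger on broad data. One policy can provide both. Let $F$ be a norm on functions of the prompt that is monotone on nonnegative functions. Let $F^*$ be its dual under the pairing $\mathbb E[fg]$.

**Theorem 3.6.** *If $\hat p$ is $\eta$-accurate, there is a policy $\hat\pi_F$, determined by $(\rho,\mu,\hat p,\eta,F)$, such that*
$$\mathrm{Reg}(\hat\pi_F,\pi)\le4(\Phi_\eta(\pi)+\eta)\quad\text{for all }\pi,$$
$$\mathrm{Reg}(\hat\pi_F,\pi)\le8\eta\sqrt{F^*(C_\pi)F(C_{\pi^\star})}\quad\text{for all }\pi\in\Pi_\mu.$$

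The proof is in Appendix D. For a nonempty class $\Pi_0\subseteq\Pi_\mu$, take $F(f)=\sup_{\pi\in\Pi_0}\mathbb E[C_\pi|f|]$. The regret against $\Pi_0$ is then at most $8\eta\sqrt U$, where $U=\sup_{\pi\in\Pi_0}\mathbb E_{\pi,\pi^\star}[w_\pi w_{\pi^\star}]$ is no larger than the density-ratio unilateral coefficient. Taking $F$ to be the maximum norm instead gives $8\eta\sqrt{\mathbb E_\pi w_\pi\cdot\max_xC_{\pi^\star}(x)}$. This is the reward-based rate whenever the equilibrium is uniformly covered.

## 4 PCN: An Efficient Implementation

The objective (5) couples all prompts and sums over all responses. We remove these two obstacles in turn, obtaining an algorithm that we call Pair-Coverage Nash (PCN).

**Decoupling the prompts.** The first-order conditions of (5) are those of (2) with
$$\beta(x)=\lambda C_{\hat\pi}(x),\qquad \lambda=\eta/\|\hat\pi\|^2.$$
Each prompt is therefore regularized in proportion to the policy's own coverage there. Prompts interact only through the scalar $\lambda$, which is fixed by $\|\beta\|_2=\eta$ and can be calibrated on unlabeled prompts.

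**Sampling the responses.** We solve each prompt's game on $N$ draws from $\mu$, as Hosseini et al. (2026) do for the unregularized game. For $v\in\mathbb R^N$, write $|v|^2=\frac1N\sum_iv_i^2$.

> **Algorithm 1: PCN**
>
> **Input:** $\hat p$, $\eta\in(0,\frac14]$, $\delta\in(0,1)$. Set $N=\lceil\eta^{-2}\rceil$, $k_{\max}=\lceil\log_2(2N)\rceil$ and $m=\lceil7\eta^{-2}\log((k_{\max}+1)/\delta)\rceil$.
>
> **Solve$(x,\lambda)$:** Draw $y_1,\dots,y_N\sim\mu(\cdot|x)$. Over nonnegative vectors of mean one, find the symmetric equilibrium $v$ of
> $$N^{-2}\sum_{i,j}v_iv'_j\,\hat p(x,y_i,y_j)-\tfrac\lambda4|v|^4+\tfrac\lambda4|v'|^4.$$
> Record $\beta=\lambda|v|^2$.
>
> **Calibrate:** For $k=0,\dots,k_{\max}$, run Solve with $\lambda_k=2^k\eta/N$ on $m$ fresh prompts. Let $\lambda$ be the first $\lambda_k$ whose average $\beta^2$ is at least $2\eta^2$, or the last one if there is none.
>
> **Respond to $x$:** Run Solve$(x,\lambda)$ and return $y_i$ with probability $v_i/N$.

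Each call makes $O(N^2)$ queries to $\hat p$ and solves one concave–convex game in $N$ variables, which we assume is done exactly. The algorithm never evaluates a probability under $\mu$.

**Theorem 4.1.** *If $\hat p$ is $\eta$-accurate, then with probability at least $1-\delta$ over calibration, the policy $\bar\pi$ of Algorithm 1 satisfies $\mathrm{Reg}(\bar\pi,\pi)\le33(\Phi_\eta(\pi)+\eta)$ for every $\pi$.*

The proof is in Appendix E.

## 5 Lower Bounds

We now show that $\Phi_\eta$ reflects the difficulty of the problem itself. Learners in this section may be randomized, and they know the prompt distribution, the sampling policy and the model class. The proofs are in Appendix F.

**Every coverage profile.** The first result builds a hard problem around an arbitrary opponent.

**Theorem 5.1.** *Fix any $(\rho,\mu,\pi)$, integers $M\ge2$ and $n\ge1$, and $K\ge1$. Put $\eta=\sqrt{\log M/n}$ and $\Phi=\Phi_\eta(\pi)$. There is a problem with preference functions $p_0,\dots,p_M$ and opponents $\pi_0,\dots,\pi_M$ such that:*

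1. *For $k\ge1$, $\pi_k$ is a copy of $\pi$ whose likelihood ratios are multiplied by factors in $[2,4]$, and $\Phi\le\Phi_\eta(\pi_k)\le4\Phi$.*
2. *$\Phi_\eta(\pi_0)\le\Phi/K^2+2\eta$.*
3. *For every learner using $n$ comparisons, there is a $k\in\{0,\dots,M\}$ such that, under $p^\star=p_k$, its regret against $\pi_k$ is at least $\Phi/(16K)$ with probability at least $\frac14$.*

With $K=1$, this matches the first bound of Theorem 3.4 up to constants and the additive $\eta$. Larger $K$ gives a trade-off. Suppose $\Phi\ge K^2\eta$ and a learner avoids conclusion 3 for all $k\ge1$, thereby improving on our bound by a factor of order $K$. Then with probability at least $\frac14$ under $p_0$, its regret against $\pi_0$ is at least $\frac K{64}(\Phi_\eta(\pi_0)+\eta)$.

**Minimax rates.** The same construction matches Corollary 3.5 in $n$, $D$ and the size of the model class.

**Corollary 5.2.** *Let $\alpha\in(0,2]$, $D\ge2$, $M\ge2$ and $\eta=\sqrt{\log M/n}\le\frac14$. There is a problem with $M+1$ preference functions on which every learner, for some $p^\star$ in the class and some opponent with $\mathbb E_\pi w_\pi^\alpha\le D$, has regret at least*
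$$\tfrac1{96}\min\{1,(D\eta^\alpha)^{2/(2+\alpha)}\}$$
*with probability at least $\frac14$.*

At constant confidence, the minimax regret under single-policy concentrability $D$ is therefore of order $\min\{1,(D^2\log|\mathcal P_0|/n)^{1/3}\}$. For Bradley–Terry preferences with bounded rewards, the same coverage condition permits $n^{-1/2}$ (Huang et al., 2025a). Allowing general preferences changes the exponent.

**Why plain $\chi^2$ regularization is insufficient.** The dependence of $\beta$ on the prompt in §4 cannot be replaced by a better constant.

**Proposition 5.3.** *For every $\eta\le\frac14$ and every constant $\beta>0$, there is a problem with an $\eta$-accurate $\hat p$ and an opponent $\pi$ such that*
$$\mathrm{Reg}(\pi_\beta,\pi)\ge\tfrac1{20}\,\eta^{-1/9}\,(\Phi_\eta(\pi)+\eta).$$
*For $\beta=\eta$, the regret can be at least $\sqrt\eta/6$ against an opponent with $\mathbb E_\pi w_\pi\le2$.*

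## 6 Conclusion

A learner with offline preference data need not decide in advance which opponents are covered. Regularizing by the coverage of response pairs gives one policy whose regret is minimax optimal in $n$ under every moment condition on the opponent.

Theorem 3.4 and its variants need an upper bound on the model error and optimize over all of $\Pi_\mu$. They also measure coverage by likelihood ratios, so for coverage relative to a model class our result is Theorem 3.2. We have not given an efficient implementation of Theorem 3.6, and we have not evaluated these methods on language models.

## References

- Ahmed, S., Ghosh, D., Tang, D., Wang, Y., Velasquez, A., and Wang, Y. Robust Nash alignment under preference uncertainty. arXiv:2610.00715, 2026.
- Belloni, A., Chernozhukov, V., and Wang, L. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 2011.
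- Christiano, P., et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- Cui, Q. and Du, S. S. When are offline two-player zero-sum Markov games solvable? *NeurIPS*, 2022.
- Debrunner, H. and Flor, P. Ein Erweiterungssatz für monotone Mengen. *Archiv der Mathematik*, 1964.
- Dudík, M., et al. Contextual dueling bandits. *COLT*, 2015.
- Gao, L., Schulman, J., and Hilton, J. Scaling laws for reward model overoptimization. *ICML*, 2023.
- Gupta, D., Fisch, A., Dann, C., and Agarwal, A. Mitigating preference hacking in policy optimization with pessimism. arXiv:2503.06810, 2025.
- Hosseini, H., Mandal, D., and Zhang, D. Inference-time Nash alignment. arXiv:2609.08082, 2026.
- Huang, A., Zhan, W., Xie, T., Lee, J. D., Sun, W., Krishnamurthy, A., and Foster, D. J. Correcting the mythos of KL-regularization. arXiv:2407.13399; *ICLR*, 2025a.
- Huang, A., Block, A., Liu, Q., Jiang, N., Krishnamurthy, A., and Foster, D. J. Is Best-of-N the best of them? arXiv:2503.21878, 2025b.
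- Khalaf, H., et al. Robust AI evaluation through maximal lotteries. arXiv:2602.21297, 2026.
- Munos, R., et al. Nash learning from human feedback. *ICML*, 2024.
- Swamy, G., et al. A minimaximalist approach to reinforcement learning from human feedback. *ICML*, 2024.
- Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Ye, C., et al. Online iterative reinforcement learning from human feedback with general preference model. *NeurIPS*, 2024.
- Zhang, Y., Bai, Y., and Jiang, N. Offline learning in Markov games with general function approximation. *ICML*, 2023.
- Zhang, Y., Chen, C., and Jiang, N. Beyond pessimism: offline learning in KL-regularized games. arXiv:2604.06738, 2026.
- Zhou, X., Wu, Y., Weng, W., and Orabona, F. Square$\chi$PO: differentially private and robust $\chi^2$-preference optimization in offline direct alignment. *ICML*, 2025.

## A Extended Literature Review

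The closest works are Gupta et al. (2025), whose formulation we use, and Huang et al. (2025a). From the latter we take the idea that a quadratic regularizer can absorb the estimation error at the learned policy. They also show that coverage of a Nash policy alone cannot ensure a small duality gap. This is consistent with our results, which depend on the coverage of the opponent. Zhou et al. (2025) extend their analysis to private and corrupted labels, with the same worst-prompt opponent class.

Zhang et al. (2026) obtain fast rates for KL-regularized games under unilateral coverage. Khalaf et al. (2026) and Ahmed et al. (2026) optimize worst-case win rates over ambiguity sets of preferences. At a single prompt, Hosseini et al. (2026) prove matching upper and lower bounds of order model error times $\max_\pi C_\pi(x)$. For rewards, Huang et al. (2025b) combine $\chi^2$ regularization with sampling and truncated likelihood ratios.

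Several of our tools are classical. The symmetrization in Lemma 3.1 follows the argument behind extension theorems for monotone sets (Debrunner & Flor, 1964). The square root in $\|\pi\|^2=(\mathbb E\,C_\pi^2)^{1/2}$ removes a tuning parameter, as it does in the square-root lasso (Belloni et al., 2011). Theorem 5.1 uses the $\chi^2$ method for testing against a mixture (Tsybakov, 2009).

## B Analysis of the Penalized Nash Policy

Throughout the appendices, $A_p=p-\frac12$, with $A^\star=A_{p^\star}$ and $\hat A=A_{\hat p}$. These forms are skew-symmetric, and $\mathrm{Reg}(\hat\pi,\pi)=A^\star(\pi,\hat\pi)$. A subscript $x$ denotes conditioning on the prompt. We say that $y$ beats $y'$ by $\gamma$ when $A_p(y,y')=\gamma$.

### B.1 Proof of Lemma 3.1

Take finitely many pairs $(p_i,\pi_i)\in\mathcal P\times\Pi$ with $\phi(\pi_i)<\infty$. Set $G_{ij}=A_{p_i}(\pi_i,\pi_j)-\phi(\pi_i)$. Skew-symmetry gives
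$$G_{ij}+G_{ji}=p_i(\pi_i,\pi_j)-p_j(\pi_i,\pi_j)-\phi(\pi_i)-\phi(\pi_j)\le0.$$
Thus $q^\top Gq\le0$ for every probability vector $q$, so $\max_q\min_rq^\top Gr\le0$. By the minimax theorem, some probability vector $r$ has $Gr\le0$ coordinatewise. The mixture $\bar\pi=\sum_jr_j\pi_j\in\Pi$ then satisfies $A_{p_i}(\pi_i,\bar\pi)\le\phi(\pi_i)$ for all $i$.

Each such constraint defines a closed subset of the compact set $\Pi$. By the finite intersection property, one policy satisfies the constraints for all pairs $(p,\pi)$. The value of (3) is therefore at least $\frac12$, which proves the claim. ∎

### B.2 Proof of Theorem 3.2

Write $W(S)=\sup_{\pi,\pi'\in S}W(\pi,\pi')$. If $S$ is $C$-covered, Jensen's inequality and $(p_1-p_2)^2\le|p_1-p_2|$ give $W(S)\le\sqrt{C\varepsilon}$.

**Part (a).** Apply Lemma 3.1 with $\phi=W(S)/2$ on $S$ and $\phi=\infty$ elsewhere.

**Part (b).** Add $\{\mu\}$, which has width zero, to the family. Let $\phi(\pi)$ be the infimum of $W(S)$ over members $S\ni\pi$. If $\pi\in S$ and $\pi'\in S'$, both lie in the larger of the two sets, so $W(\pi,\pi')\le W(S)+W(S')$. Taking infima verifies the hypothesis of Lemma 3.1, which gives the first two claims.

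For the last claim, let $w,w'\le\sqrt C$ be the ratios of $\pi,\pi'$. Since $p_1-p_2$ is skew-symmetric,
$$(p_1-p_2)(\pi,\pi')=\tfrac12\,\mathbb E_{\mu,\mu}\big[(p_1-p_2)\,\big(w(y)w'(y')-w(y')w'(y)\big)\big].$$
Both products lie in $[0,C]$, so the width is at most $C\varepsilon/2$.

**Part (c).** Use one prompt with responses $z_0,\dots,z_K,y_1,\dots,y_K$, and let $\Pi$ contain all policies. Set $\mu(z_0)=\frac12$ and $\mu(z_j)=\frac1{2K}$ for $j\ge1$. Under $p_k$, for $1\le k\le K$, let $p_k(z_j,z_0)=\mathbf 1\{j=k\}$ for $j\ge1$, and let every $y_i$ beat every $z_j$ by $\frac12$. Pairs not specified here or below are ties. For $k\ne l$,
$$\mathbb E_{\mu,\mu}|p_k-p_l|=\mathbb E_{\mu,\mu}(p_k-p_l)^2=1/K=:\varepsilon.$$

For one level, fix $C\in[1,K]$ and put $\gamma=\frac12\sqrt{C\varepsilon}$. Under $p_k$, let $y_k$ beat every other $y_i$ by $\gamma$. Two models differ by at most $2\gamma$ on any pair $(y_i,y_j)$, so $\{\mu,y_1,\dots,y_K\}$ is $C$-covered. Any policy gives some $y_k$ probability at most $1/K$. Under $p_k$, its regret against $y_k$ is at least $(1-1/K)\gamma$. Let $K\to\infty$.

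For nested levels, take $C=K/4>1$, so that $\sqrt{C\varepsilon}=\frac12$, and put $r=C^{-1/4}$. Keep only $p_1$ and $p_2$. Let $y_1$ beat $y_2$ by $r/2$ under $p_1$, and let $y_2$ beat $y_1$ by $(1-r)/2$ under $p_2$. Then $\{\mu,y_1\}$ is $1$-covered and $\{\mu,y_1,y_2\}$ is $C$-covered.

Suppose a policy with mass $t$ on $y_1$ achieves the constant $\kappa$ at both levels. Testing it against $y_1$ under $p_1$ gives $r(1-t)\le\kappa/\sqrt C$. Testing it against $y_2$ under $p_2$ gives $(1-r)t\le\kappa$. Hence
$$1\le\kappa\Big(r+\frac1{1-r}\Big),$$
and $K\to\infty$ forces $\kappa\ge1$. ∎

**Sets that are not nested.** In the last example, set instead $p_1(y_1,y_2)=1$ and $p_2(y_1,y_2)=0$. Both $\{\mu,y_1\}$ and $\{\mu,y_2\}$ are $1$-covered. Every policy has regret at least $\frac14$ against $y_k$ under $p_k$ for some $k\in\{1,2\}$, however small $\varepsilon$ is.

## C Analysis of the Pair-Coverage Nash Policy

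Let $e(x)$ be the root mean squared difference between $\hat p$ and $p^\star$ under $\mu\otimes\mu$ at prompt $x$, so that $\|e\|_2\le\eta$. For $\pi,\pi'\in\Pi_\mu$, Cauchy–Schwarz gives
$$|(A^\star_x-\hat A_x)(\pi,\pi')|\le e(x)\sqrt{C_\pi(x)C_{\pi'}(x)}.\tag{6}$$
By Hölder's inequality with exponents $(2,4,4)$, the mean of the right side is at most $\eta\|\pi\|\|\pi'\|$.

### C.1 A truncation lemma

**Lemma C.1.** *Let $\gamma>0$ and $B\in(0,\infty]$. Suppose a policy $\hat\pi$ satisfies $\mathrm{Reg}(\hat\pi,\pi')\le\gamma\|\pi'\|^2$ for all $\pi'\in\Pi_\mu$ with $w_{\pi'}\le B+1$. Then for every policy $\pi$,*
$$\mathrm{Reg}(\hat\pi,\pi)\le\Phi_\gamma(\pi)+\gamma+\Pr_\pi(B<w_\pi<\infty).$$

*Proof.* Write $w=w_\pi$. Let $u(x,y)\in[0,1]$ range over functions that vanish wherever $\mu$ does, and set $uw=0$ there. Then
$$\Phi_\gamma(\pi)=\max_h\min_u\ \mathbb E_\pi[1-u+huw].$$
The objective is affine in each variable, and both domains are compact and convex. Exchanging the maximum and minimum gives a $u$ with
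$$\mathbb E_\pi[1-u]+\gamma\,\big\|\mathbb E_{y\sim\pi}[uw]\big\|_2=\Phi_\gamma(\pi).\tag{7}$$
Now set $u$ to zero where $w>B$. This increases the left side of (7) by at most $\Pr_\pi(B<w<\infty)$.

Put $z(x)=\mathbb E_{y\sim\pi}u$ and $\pi'=u\pi+(1-z)\mu$. Then $w_{\pi'}=uw+1-z\le B+1$, and
$$C_{\pi'}=\mathbb E_{y\sim\mu}[u^2w^2]+1-z^2\le\mathbb E_{y\sim\pi}[uw]+1.$$
At prompt $x$, the total variation distance between $\pi$ and $\pi'$ is at most $1-z(x)$. Since $p^\star$ takes values in $[0,1]$,
$$\mathrm{Reg}(\hat\pi,\pi)\le\mathbb E_\pi[1-u]+\gamma\|C_{\pi'}\|_2.$$
Combining these bounds with (7) proves the lemma. ∎

### C.2 Proof of Theorem 3.4

The map $\pi\mapsto\|\pi\|$ is a mixed $L_4(L_2)$ norm of $w_\pi$, so the game (5) is concave–convex. By symmetry and the minimax theorem, its value is $\frac12$. Thus, for all $\pi\in\Pi_\mu$,
$$\hat A(\pi,\hat\pi)\le\tfrac\eta2\big(\|\pi\|^2-\|\hat\pi\|^2\big).$$
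Apply this to $(1-t)\hat\pi+t\pi$ and use the triangle inequality. Dividing by $t$ and letting $t\downarrow0$ gives
$$\hat A(\pi,\hat\pi)\le\eta\|\hat\pi\|\big(\|\pi\|-\|\hat\pi\|\big).$$
Adding the model error from (6),
$$\mathrm{Reg}(\hat\pi,\pi)\le\eta\|\hat\pi\|\big(2\|\pi\|-\|\hat\pi\|\big).\tag{8}$$

The right side is at most $\eta\|\pi\|^2$, which is the second bound. Lemma C.1 with $B=\infty$ then gives the first.

For the third, $\mathrm{Reg}(\hat\pi,\pi^\star)\ge0$ because $\pi^\star$ is a Nash policy over $\Pi_\mu$. So (8) forces $\|\hat\pi\|\le2\|\pi^\star\|$, and the right side of (8) is at most $4\eta\|\pi\|\|\pi^\star\|$. For $\pi\notin\Pi_\mu$, the second and third bounds are infinite. ∎

### C.3 Proof of Corollary 3.5

Let $s=2\alpha/(2+\alpha)\le1$. Since $\min\{1,hw\}\le(hw)^s$, Hölder's inequality gives
$$\mathbb E_\pi\min\{1,hw_\pi\}\le\|h\|_2^s\,(\mathbb E_\pi w_\pi^\alpha)^{2/(2+\alpha)}.$$
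Hence $\Phi_\eta(\pi)\le(D\eta^\alpha)^{2/(2+\alpha)}$. Jensen's inequality gives $D\ge1$, so for $\eta\le1$ the same expression also bounds $\eta$. For $\eta>1$ the claim is trivial. ∎

### C.4 Proof of Lemma 2.1

Apply Markov's inequality to the square root of the likelihood ratio. A fixed $p$ has likelihood at least that of $p^\star$ with probability at most
$$\Big(\mathbb E_{\mu,\mu}\big[\sqrt{pp^\star}+\sqrt{(1-p)(1-p^\star)}\big]\Big)^n\le\exp\!\Big(-\frac n2\,\mathbb E_{\mu,\mu}(p-p^\star)^2\Big).$$
Here we used that the integrand is at most $\sqrt{1-(p-p^\star)^2}$. A union bound over the models that are not $\eta$-accurate completes the proof. ∎

## D Proof of Theorem 3.6

We first record the properties of (2) at one prompt. Identify policies with densities relative to $\mu(\cdot|x)$, and write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the $L_2(\mu(\cdot|x))$ inner product and norm.

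**Lemma D.1.** *For $\beta>0$, the equilibrium is the unique density $v_\beta$ satisfying*
$$\hat A_x(w,v_\beta)\le\beta\langle w-v_\beta,v_\beta\rangle\quad\text{for all densities }w.\tag{9}$$
*It is continuous in $\beta$, its norm is nonincreasing in $\beta$, and $\beta(|v_\beta|^2-1)\le\frac12$.*

*Proof.* A symmetric equilibrium exists by the minimax theorem, and (9) is its first-order condition. Let $v,v'$ solve (9) for $\beta,\beta'$. Test each inequality at the other solution and add. Skew-symmetry gives
$$\beta|v-v'|^2\le(\beta'-\beta)\langle v-v',v'\rangle.$$
The set of densities is bounded, so this implies uniqueness and continuity. For $\beta'>\beta$ it gives $|v'|^2\le\langle v,v'\rangle$, and hence $|v'|\le|v|$. The last claim follows from (9) with $w=1$ and $\hat A\ge-\frac12$. ∎

Write $C_\beta=C_{\pi_\beta}$. Equations (6) and (9) imply, for every $\pi\in\Pi_\mu$ and every prompt,
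$$A^\star_x(\pi,\pi_\beta)\le(\beta+e)\sqrt{C_\pi C_\beta}-\beta C_\beta.\tag{10}$$

**The policy.** Let $\mathcal H=\{h\ge0:\|h\|_2\le\eta\}$. Choose $b\in\eta+\mathcal H$ to minimize $F(C_b)$. Then choose $\beta$ satisfying
$$\beta=b+\eta\,C_\beta/\|C_\beta\|_2.$$
The minimizer exists by continuity and compactness. The solution $\beta$ exists by Brouwer's theorem on $b+\mathcal H$. Set $\hat\pi_F=\pi_\beta$.

**Its coverage.** The function $b'=\eta+e$ is feasible in the first step. The policy $\pi^\star$ is Nash at every prompt, so the left side of (10) is nonnegative for $\pi=\pi^\star$. Applying (10) at $b'\ge e$ therefore gives $C_{b'}\le4C_{\pi^\star}$ pointwise. Since $\beta\ge b$, Lemma D.1 yields
$$F(C_\beta)\le F(C_b)\le F(C_{b'})\le4F(C_{\pi^\star}).$$

**Its regret.** We have $\|\beta+e\|_2\le4\eta$ and $\mathbb E[\beta C_\beta]\ge\eta\|\pi_\beta\|^2$. Averaging (10),
$$\mathrm{Reg}(\pi_\beta,\pi)\le4\eta\sqrt{\mathbb E[C_\pi C_\beta]}-\eta\|\pi_\beta\|^2.$$
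The inequality $\mathbb E[C_\pi C_\beta]\le F^*(C_\pi)F(C_\beta)$ gives the second claim. The inequality $\mathbb E[C_\pi C_\beta]\le\|\pi\|^2\|\pi_\beta\|^2$ gives regret at most $4\eta\|\pi\|^2$. Lemma C.1 and (4) then give the first claim. ∎

## E Proof of Theorem 4.1

Apply Lemma D.1 to the uniform distribution on the $N$ sampled indices. The vector computed by Solve is $v_\beta$, where $\beta$ is the unique solution of $\beta=\lambda|v_\beta|^2$.

All grid values satisfy $\lambda\le4\eta\le1$, so $|v|^2\ge\beta$. The last claim of Lemma D.1 therefore gives
$$\beta\le\tfrac32,\qquad\beta|v|^2\le2.\tag{11}$$
Expectations below include the prompt and its sampled responses.

**Calibration.** Put $b(\lambda)=(\mathbb E\beta^2)^{1/2}$. Since $1\le|v|^2\le N$, we have $b(\lambda_0)\le\eta$ and $b(\lambda_{k_{\max}})\ge2\eta$. Since $|v_\beta|$ is nonincreasing in $\beta$, doubling $\lambda$ at most doubles $\beta$. Thus $b(2\lambda)\le2b(\lambda)$.

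The variables $\beta^2$ lie in $[0,\frac94]$. By multiplicative Chernoff bounds, a grid point with $b\le\eta$ is accepted, or one with $b\ge2\eta$ is rejected, with probability at most $\exp(-m\eta^2/7)$. With probability at least $1-\delta$, neither error occurs anywhere on the grid. The selected value then satisfies
$$\eta\le b:=b(\lambda)\le4\eta.$$

**Bounded opponents.** Fix $\pi\in\Pi_\mu$ with $w_\pi\le2\sqrt N$. Put $w_i=w_\pi(x,y_i)$, $Z=\frac1N\sum_iw_i$ and $V=(\mathbb E|v|^4)^{1/4}\ge1$. Then $\mathbb E[\beta|v|^2]=bV^2$. Conditional independence of the samples gives
$$\mathbb E|w|^4\le\mathbb E[C_\pi^2+4C_\pi]\le\big(\tfrac32\|\pi\|\big)^4,\qquad\mathbb E(Z-1)^2\le\|\pi\|^2/N.$$
Write $A_N(w,v)=N^{-2}\sum_{i,j}w_iv_jA(x,y_i,y_j)$. We split the regret into three terms.

First, (9) extends by homogeneity to $\hat A_N(w,v)\le\beta(\langle w,v\rangle-Z|v|^2)$. Hölder's inequality and (11) give
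$$\mathbb E\hat A_N(w,v)\le\tfrac32b\|\pi\|V-bV^2+2\|\pi\|/\sqrt N.$$

Second, the mean squared entry of the sampled error matrix has expectation at most $\eta^2$, because its diagonal is zero. As in (6),
$$\mathbb E\big[A^\star_N(w,v)-\hat A_N(w,v)\big]\le\tfrac32\eta\|\pi\|V.$$

Third, $\mathrm{Reg}(\bar\pi,\pi)-\mathbb EA^\star_N(w,v)=\mathbb E\frac1N\sum_jv_j\Delta_j$, where
$$\Delta_j=A^\star_x(\pi,y_j)-\frac1N\sum_{i\ne j}w_iA^\star(x,y_i,y_j).$$
Given $(x,y_j)$, this variable has mean $A^\star_x(\pi,y_j)/N$ and variance at most $(N-1)C_\pi(x)/(4N^2)$. Hence $\mathbb E\Delta_j^2\le\|\pi\|^2/(4N)$. By Cauchy–Schwarz, the third term is at most $\|\pi\|V/(2\sqrt N)$.

Adding the three bounds and using $N^{-1/2}\le\eta\le b$ and $V\ge1$,
$$\mathrm{Reg}(\bar\pi,\pi)\le b\big(\tfrac{11}2\|\pi\|V-V^2\big)\le8b\|\pi\|^2\le32\eta\|\pi\|^2.$$

**All opponents.** Apply Lemma C.1 with $\gamma=32\eta$ and $B=1/\eta$, noting that $B+1\le2\sqrt N$. By (4), the resulting bound is at most $33(\Phi_\eta(\pi)+\eta)$. ∎

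## F Proofs of the Lower Bounds

### F.1 Proof of Theorem 5.1

Take any $h\ge0$ with $\|h\|_2\le\eta$, and define
$$g=\min\{1,hw_\pi\},\qquad t(x)=\mathbb E_{y\sim\pi}g,\qquad\bar t=\mathbb E\,t,$$
with $g=1$ outside the support of $\mu$. Assume $\bar t>0$. We prove the regret bound $\bar t/(16K)$; choosing the maximizing $h$ gives $\bar t=\Phi$. At every prompt,
$$\mathbb E_{y\sim\mu}g^2\le h\,\mathbb E_{y\sim\mu}[w_\pi g]\le ht.\tag{12}$$
Set
$$a=\frac1{4K},\qquad d(x)=\frac{a\,t(x)}2,\qquad\theta(x)=\min\Big\{\frac12,\frac{K^2\eta}{\sqrt{t(x)\,\bar t}}\Big\},$$
with $\theta=\frac12$ when $t=0$.

**The problem.** Prompts are pairs $(x,\sigma)$, where $x\sim\rho$ and $\sigma$ is independent and uniform on $\{\pm1\}^M$. Responses are pairs $(y,\tau)\in\mathcal Y\times\{\pm1\}$, together with one new response $s$. The sampling policy gives $s$ probability $\theta(x)$ and gives $(y,\tau)$ probability $(1-\theta(x))\mu(y|x)/2$.

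Responses other than $s$ tie with one another. For $k\ge1$, define
$$A_{p_0}((y,\tau),s)=-d(x),\qquad A_{p_k}((y,\tau),s)=-d(x)+a\sigma_k\tau g(x,y).$$
These values have magnitude at most $\frac38$, so they define preference functions. The opponent $\pi_0$ always plays $s$. For $k\ge1$, the opponent $\pi_k$ plays $(y,\sigma_k)$ with $y\sim\pi(\cdot|x)$.

**Coverage.** For $k\ge1$, the likelihood ratio of $\pi_k$ is $2w_\pi/(1-\theta)\in[2w_\pi,4w_\pi]$. Averaging a feasible function in Definition 3.3 over $\sigma$ preserves feasibility and, by concavity, does not decrease the objective. This proves claim 1. Claim 2 follows from
$$\Phi_\eta(\pi_0)\le\eta\|1/\theta\|_2\le2\eta+\bar t/K^2.$$

**Indistinguishability.** Let $L_k$ be the likelihood ratio of one labeled comparison under $p_k$ relative to $p_0$. Then
$$\mathbb E_0[L_kL_l]=1+\mathbb E\,\frac{(p_k-p_0)(p_l-p_0)}{p_0(1-p_0)}.$$
For $k\ne l$, the last term vanishes because $\mathbb E[\sigma_k\sigma_l]=0$. For $k=l$, call it $\xi$. Since $d\le\frac18$, we have $p_0(1-p_0)\ge\frac{15}{64}$. By (12) and Cauchy–Schwarz,
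$$\xi\le\tfrac{128}{15}a^2\,\mathbb E[\theta ht]\le\tfrac8{15}\eta\,\mathbb E\Big[h\sqrt{t/\bar t}\Big]\le\eta^2.$$
Let $P_k$ be the law of the dataset under $p_k$, and let $\bar P=\frac1M\sum_{k=1}^MP_k$. It follows that
$$\chi^2(\bar P\,\|\,P_0)=\frac{(1+\xi)^n-1}M\le\frac{\exp(n\eta^2)}M=1.$$
Hence $\mathrm{TV}(\bar P,P_0)\le\frac12$.

**Regret.** For the learner's output $\hat\pi$, put $Y=\mathbb E_{x,\sigma}[d(x)\hat\pi(s|x,\sigma)]$, and let $\bar d=\mathbb E\,d=\bar t/(8K)$. Under $p_0$, its regret against $\pi_0$ is $\bar d-Y$. Under $p_k$, the opponent $\pi_k$ beats $s$ by $at-d=d$ and ties with everything else, so the regret against $\pi_k$ is $Y$.

The total variation bound gives
$$P_0(Y\le\bar d/2)+\bar P(Y>\bar d/2)\ge\tfrac12.$$
One of these probabilities is at least $\frac14$. If it is the second, then $P_k(Y>\bar d/2)\ge\frac14$ for some $k\ge1$. Since $\bar d/2=\bar t/(16K)$, claim 3 follows. ∎

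### F.2 Proof of Corollary 5.2

Set
$$q=\min\Big\{1,\Big(\frac{D\eta^\alpha}{2\cdot4^\alpha}\Big)^{2/(2+\alpha)}\Big\},\qquad T=\frac{\sqrt q}{\eta}.$$
The assumptions give $q\ge\eta^2$, so $T\ge1$. They also give $q(4T)^\alpha\le D/2$.

On a prompt of probability $q$, let $\pi$ play one response of sampling probability $1/T$, and set $h=1/T$. If $q<1$, add a second prompt on which $\pi=\mu$ has full support and $h=0$. Then $\|h\|_2=\eta$, $t$ is the indicator of the first prompt, and $\bar t=q$.

Apply the construction of F.1 with $K=1$. On the first prompt, every $\pi_k$, including $\pi_0$, has likelihood ratio at most $4T$. On the second prompt all responses tie, so we may replace each opponent there by the sampling policy without changing any regret. Each opponent then satisfies
$$\mathbb E_{\pi_k}w_{\pi_k}^\alpha\le1+q(4T)^\alpha\le D.$$
The regret lower bound is $q/16$. The claim follows because $(2\cdot4^\alpha)^{2/(2+\alpha)}\le2^{5/2}<6$. ∎

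### F.3 Proof of Proposition 5.3

Suppose that, under $\hat p$, a response $s$ of sampling probability $\theta$ beats every other response by $d$, and that the others tie. Substitution in (9) shows that
$$\pi_\beta(s)=\min\{1,\ \theta+\theta(1-\theta)d/\beta\},\tag{13}$$
with the remaining mass proportional to $\mu$.

**Case $\beta\ge\eta^{8/9}$.** Use one prompt with $p^\star=\hat p$, $\theta=\frac12$ and $d=\eta^{8/9}\le\frac12$. By (13), $\pi_\beta(s)\le\frac34$, so the regret against $s$ is at least $\eta^{8/9}/4$. This opponent has $\Phi_\eta+\eta\le3\eta$, which proves the claim in this case.

**Case $\beta<\eta^{8/9}$.** Take $\theta=\max\{\beta,\eta\}\le\frac12$, $d=\frac12$ and $q=\eta/\sqrt{2\theta}\le\frac12$. Use the game above on a prompt of probability $q$, with a response $r\ne s$ of sampling probability $q$. On a second prompt, all responses tie.

Let $p^\star$ agree with $\hat p$, except that $r$ beats $s$ by $\frac12$ on the first prompt. The mean squared error is $2q^2\theta=\eta^2$. Consider the opponent that plays $r$ on the first prompt and $\mu$ on the second. It has $\mathbb E_\pi w_\pi\le2$, so C.3 gives $\Phi_\eta(\pi)+\eta\le2(2\eta)^{2/3}$.

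By (13), $\pi_\beta(s)\ge\frac12$ on the first prompt. Therefore
$$\mathrm{Reg}(\pi_\beta,\pi)\ge\frac q4\ge\frac{\eta}{6\sqrt\theta}\ge\frac{\eta^{5/9}}6.$$
Dividing by $2(2\eta)^{2/3}$ gives at least $\eta^{-1/9}/20$. For $\beta=\eta$ we have $\theta=\eta$, and the regret is at least $\sqrt\eta/6$. ∎
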